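\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The BIC Order Estimator for Hidden Markov Models is Strongly Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A common way to choose the number of states of a hidden Markov model is to
maximize the Bayesian information criterion (BIC). Whether this recovers the
true number of states is a long-standing question. We prove that it does,
almost surely, for every stationary ergodic hidden Markov process over a
finite alphabet. No upper bound on the number of states is assumed, and the
fitted parameters are unrestricted. The main step is to show that on a sequence
of length $T$, a model with any fixed number of states can exceed the true
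log-likelihood by only $O(\log\log T)$. This improves the known $O(\log T)$
bound and is of the optimal order. It also shows that $\log\log T$ is the
smallest order of penalty that gives strong consistency.
\end{abstract}

{\bf keywords.} Hidden Markov model, model selection, BIC, law of the
iterated logarithm

\section{Introduction}

We study the usual procedure for choosing the size of a hidden Markov model
(HMM). For each $n$, an $n$-state model is fitted to an observed sequence of
length $T$ by maximum likelihood. A penalty is subtracted from each
log-likelihood, and the model with the best score is kept. The BIC
penalty~\cite{Schwarz} is $\frac12d(n)\log T$, where $d(n)$ is the number of
free parameters. One would like the selected $n$ to converge to the
{\em order} $n^*$ of the source, the least number of states that can
generate it.

For the analogous problem of estimating the memory of a Markov chain,
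Finesso~\cite{Finesso} proved that BIC is consistent when an upper bound on
the order is known. Csisz\'ar and Shields~\cite{CS} removed the need for
that bound. Penalties as small as $\log\log T$ were analysed by van
Handel~\cite{vH} for Markov chains, and by Gassiat and van Handel~\cite{GvH}
for independent samples from a mixture. For HMMs these questions have
remained open; see~\cite[Chapter 15]{CMR} for an account.

The difficulty is to control how much an oversized model can overfit. Its
parameters are not identifiable, and the maximization includes models that
mix arbitrarily slowly. Gassiat and Keribin~\cite{GK} showed that the
likelihood ratio statistic can diverge even when two states are tested
against one. The degeneracy of the two-state model is examined further
in~\cite{ANG}.

Strongly consistent estimators were obtained by Finesso~\cite{Finesso},
Kieffer~\cite{Kieffer}, and Liu and Narayan~\cite{LN}. Gassiat and
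Boucheron~\cite{GB} proved that penalized maximum likelihood is consistent
without an upper bound on the order, using a penalty of order $n^3\log T$,
which is heavier than BIC. Other consistent methods replace the likelihood by
a different criterion~\cite{Gassiat,Lehericy}. The analyses of the full
likelihood rely on universal coding, which bounds the overfit of the
$n$-state model by about $\frac12d(n)\log T$. For BIC it has to be below
$\frac12(d(n)-d(n^*))\log T$. To our knowledge, no general bound of order
$o(\log T)$ was known.

We show that the overfit is $O(\log\log T)$ (Theorem~\ref{lil}). It follows
that penalties of order $\log\log T$ suffice (Corollary~\ref{minimal}). With
a further argument for large $n$, we prove that BIC is strongly consistent
with no upper bound on the order (Theorem~\ref{bic}).

The idea is to cut a typical sequence into blocks at $n$ time scales, chosen
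according to the candidate model. On passing from one scale to the next, the
rank of the matrix associated with a block effectively drops. This lets us
approximate the log-likelihood by a piecewise polynomial in the logarithms of
the parameters, whose degree and number of pieces are polylogarithmic in $T$.
Counting sign patterns, as in~\cite{GJ}, then leaves only polylogarithmically
many essentially different models that can compete with the true one.

\subsection{Notation and Terminology}

Let $\Sigma$ be a fixed alphabet of size $k\ge2$. An $n$-state HMM is a
triple $\theta=(\pi,A,B)$. The hidden states $Z_1,Z_2,\ldots$ form a Markov
chain on $\{1,\ldots,n\}$ with initial distribution $\pi$ and transition
matrix $A$. Given the states, the letters $X_t$ are independent, with
distributions $B(Z_t,\cdot)$. We write $P_\theta(x)$ for the probability that
the output begins with the word $x$, and put $d(n)=n(n-1)+n(k-1)$.

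A {\em factor} of a word is a contiguous subword. We write $\one$ for the
all-ones vector and $\circ$ for the entrywise product. The submatrix of $M$
with rows $I$ and columns $J$ is $M[I,J]$, and a colon stands for all rows or
all columns. Logarithms are natural.

\subsection{Learning Framework}

The learner observes $X_1^T=X_1\cdots X_T$ from a stationary ergodic process
$Q$ that is generated by some HMM. Let $n^*$ be the least number of states of
such an HMM. Then $Q$ has a stationary irreducible representation $\theta^*$
with $n^*$ states. To see this, replace $\pi$ by the Ces\`aro limit of the
state distributions. This expresses $Q$ as a mixture of the stationary
processes of the closed irreducible classes, and by ergodicity each process
in the mixture equals $Q$.

Define the log-likelihood ratio
\[
L_n(T)=\log\sup_\theta\frac{P_\theta(X_1^T)}{Q(X_1^T)},
\]
where the supremum is over all $n$-state HMMs. Note that $L_{n^*}(T)\ge0$.

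\begin{definition}
The order estimator with penalty $\mathrm{pen}$ returns the smallest $n$ that
maximizes $\log\sup_\theta P_\theta(X_1^T)-\mathrm{pen}(n,T)$. It is
{\em strongly consistent} if, for every $Q$, it almost surely returns $n^*$
for all large $T$. The {\em BIC estimator} uses
$\mathrm{pen}(n,T)=\frac12d(n)\log T$ and maximizes over all $n\ge1$.
\end{definition}

Our results also hold if the supremum is restricted to stationary models,
since this only decreases $L_n$ and preserves $L_{n^*}\ge0$.

We use three standard facts. The first is Ville's inequality. For any process
$P$, the ratio $P(X_1^t)/Q(X_1^t)$ is a non-negative supermartingale under
$Q$, so the probability that it ever reaches $c$ is at most $1/c$.

The second is a coding inequality~\cite{DMPW}. For a sequence of length $m$
over $s$ symbols, the ratio of its maximum i.i.d.\ likelihood to its
probability under the Dirichlet$(\frac12,\ldots,\frac12)$ mixture is at most
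\[
\frac{\Gamma(\frac12)\Gamma(m+\frac s2)}{\Gamma(\frac s2)\Gamma(m+\frac12)}
\le\frac{\Gamma(\frac12)}{\Gamma(\frac s2)}(m+s)^{(s-1)/2}.
\]
Let $\nu$ be the prior under which the rows of $A$ and $B$ are independent
with these Dirichlet distributions, and $\pi$ is the uniform distribution.
Put $\bar P_n=\int P_\theta\,d\nu$. Applying the inequality to each row and
summing over hidden paths gives, for $x\in\Sigma^T$,
\begin{equation}\label{coding}
\sup_\theta P_\theta(x)\le
n\left(\frac{\Gamma(\frac12)^2}{\Gamma(\frac n2)\Gamma(\frac k2)}\right)^{n}
(T+n+k)^{d(n)/2}\,\bar P_n(x).
\end{equation}
Bounds of this kind are used in~\cite{LN,GB,HJW}.

The third is Warren's theorem~\cite{Warren}, in the form given in~\cite{GJ}.
Any $m\ge d$ real polynomials of degree at most $D$ in $d$ variables have at
most $(8eDm/d)^d$ sign patterns in $\{-,0,+\}^m$.

\section{Results}

Section~\ref{upper} bounds $L_n(T)$, and Section~\ref{lower} shows that the
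order of the bound is optimal. Section~\ref{order} gives the consequences for
order estimation. The upper bound depends on a deterministic lemma about
products of positive matrices, which is proved in Section~\ref{approx}.

\subsection{Bounds on the Likelihood Ratio}\label{upper}

In this section and in Section~\ref{approx}, implied constants depend only on
$n$ and $k$, and $T$ is at least a threshold $T_0(n)$ that depends only on $n$
and $k$. Put
\[
\Lambda=\lceil(\log T)^2\rceil,\qquad G=T^4.
\]
A quantity is {\em polylogarithmic} if it is at most $(\log T)^{O(1)}$.

Let $\Theta$ be the set of $n$-state HMMs whose probabilities are all positive
multiples of $T^{-2}$, so $|\Theta|\le T^{O(1)}$. We round to $\Theta$ in the
manner of Abe and Warmuth~\cite{AW}. Given a probability vector $p$ with $s$
entries, replace $p_i$ by $(\lfloor(T^2-s)p_i\rfloor+1)/T^2$ and add the
remaining mass to any entry. Each new entry is at least $(1-s/T^2)p_i$. Hence
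for every $n$-state $\theta$ there is a $\theta'\in\Theta$ with
\begin{equation}\label{round}
P_\theta(x)\le2P_{\theta'}(x)\quad\mbox{whenever }|x|\le T.
\end{equation}

For $\theta\in\Theta$, associate the matrix $\diag(B(\cdot,a))A$ with the
letter $a$. Add a start symbol, whose matrix has all rows equal to $\pi$, and
an end symbol, whose matrix is all ones. The matrix of a word is the product
of the matrices of its symbols. If $x$ is padded with the start and end
symbols, then every entry of its matrix equals $P_\theta(x)$. The symbol
matrices have entries in $[1/G,1]$. So the matrix of any non-empty word is
{\em balanced}, meaning that its entries are positive and within a factor
$G^2$ of each other.

We need a measure of how well a matrix keeps $r$ states apart. For a
stochastic matrix $K$, let
\[
\vol_r(K)=\max_{|I|=r}\sum_{|J|=r}|\det K[I,J]|.
\]
This is submultiplicative by the Cauchy--Binet formula. Bounding determinants
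by permanents shows that the sum is at most the probability that independent
draws from the $r$ rows in $I$ are distinct. In particular $\vol_r(K)\le1$.

For a positive matrix $M$ and a positive vector $b$, the matrix
$M^{(b)}=\diag(Mb)^{-1}M\diag(b)$ is stochastic. Define
\[
\sep_r(M)=\sup_b\vol_r(M^{(b)}).
\]
Since $(MM')^{(b)}=M^{(M'b)}M'^{(b)}$, this is also submultiplicative and at
most~1. We have $\sep_1=1$, and we set $\sep_{n+1}=\vol_{n+1}=0$. An interval
in a sequence of matrices is {\em $r$-collapsed} if its product has
$\sep_r\le\frac12$. Any interval containing an $r$-collapsed interval is
$r$-collapsed.

\begin{definition}
A {\em parse} of $x$ is an ordered tree whose leaves are the symbols of the
padded word, and whose internal nodes have labels in $\{1,\ldots,n\}$. The
matrix of a node is the product of the matrices of its children. The parse is
{\em admissible for $\theta$} if, at every node with label $r$,
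\begin{enumerate}
\item the matrix of each child has $\sep_{r+1}\le2^{-\Lambda}$, and
\item the sequence of children has at most $\Lambda^2$ disjoint $r$-collapsed
intervals.
\end{enumerate}
\end{definition}

Both conditions hold automatically at a node with label $n$ and at most
$\Lambda^2$ children.

\begin{lemma}\label{cells}
Let $W\subseteq\Theta$, and let $\mathcal X$ be a set of words of length at
most $T$. Suppose that each $x\in\mathcal X$ has a parse of height at most
$n+2$ that is admissible for all $\theta\in W$, and that $\log P_\theta(x)$
varies by at most $\Lambda^7$ over $\theta\in W$. Then $W$ can be partitioned
into polylogarithmically many cells, on each of which $\log P_\theta(x)$
varies by at most 1 for every $x\in\mathcal X$.
\end{lemma}

The bound on the number of cells does not depend on $\mathcal X$. The proof
is in Section~\ref{approx}. We verify the hypotheses by means of a renewal
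argument.

\begin{lemma}\label{renewal}
Consider an i.i.d.\ sequence of items. Suppose that some finite strings of
items are called bad, and that a string with a bad factor is bad. Suppose that
a string of $\tau\ge1$ items is bad with probability at most $\frac12$. Then
for any integer $h\ge1$, the first $h\tau$ items contain fewer than $4h$
disjoint bad intervals, except with probability $e^{-h/2}$.
\end{lemma}

\begin{proof}
Scan from the left, ending an interval as soon as it becomes bad. This
maximizes the number of disjoint bad intervals. The lengths are i.i.d., and
each exceeds $\tau$ with probability at least $\frac12$. If $4h$ intervals
fit, then fewer than $h$ of them are longer than $\tau$. By Hoeffding's
inequality this has probability at most $e^{-h/2}$.\qed
\end{proof}

\begin{theorem}\label{lil}
There are constants $C(n)$, depending only on $n$ and $k$, with the following
property. For every $Q$, almost surely, for all sufficiently large $T$,
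\[
L_n(T)\le C(n)\log\log T\quad\mbox{for all }n\ge1.
\]
\end{theorem}

\begin{proof}
Fix $n$ and a power of two $T\ge T_0(n)$. We bound $L_n(t)$ simultaneously for
$T/2<t\le T$.

Generate the data from $\theta^*$, and cut the output just before each visit
to hidden state 1. This gives an initial segment followed by i.i.d.\ words,
which we call {\em loops}. Their lengths have exponential tails. So the
following event, which does not involve $n$, almost surely holds for all
large $T$.
\begin{itemize}
\item[(E0)] The initial segment and the first $T$ loops each have length at
most $\Lambda^2$.
\end{itemize}

\smallskip\noindent{\em Time scales.}
For $\theta\in\Theta$, we group the loops into blocks. An $n$-block is a
single loop. For $r=n,\ldots,2$, let $\tau_r$ be the least power of two such
that either $\tau_r>T$, or a string of $\tau_r$ consecutive $r$-blocks is
$r$-collapsed under $\theta$ with probability at least $\frac12$. Starting
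from the first loop, group the $r$-blocks into $(r-1)$-blocks, each made of
$4\Lambda\tau_r$ of them. Call $(\tau_2,\ldots,\tau_n)$ the {\em type} of
$\theta$. It is not random, and there are polylogarithmically many types.
Consider the following event.
\begin{itemize}
\item[(E1)] For all $\theta\in\Theta$ and $r\ge2$, every $(r-1)$-block that
starts among the first $T$ loops contains at most $32\Lambda$ disjoint
$r$-collapsed intervals of $r$-blocks. If it has at most $T$ loops, then its
matrix has $\sep_r\le2^{-\Lambda}$.
\end{itemize}
For a given block, the first assertion is trivial if $\tau_r=1$. Otherwise it
fails with probability at most $e^{-4\Lambda}$, by Lemma~\ref{renewal} with
$\tau=\tau_r/2$ and $h=8\Lambda$. For the second assertion we have
$\tau_r\le T$. The block then consists of $4\Lambda$ independent strings, each
$r$-collapsed with probability at least $\frac12$. Except with probability
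$e^{-\Lambda/2}$, at least $\Lambda$ of them are $r$-collapsed, and
submultiplicativity gives the assertion. Thus (E1) fails with probability at
most $T^{O(1)}e^{-\Lambda/2}$.

Given a type, we parse a prefix $X_1^t$ as follows. Cover its complete loops
by as many 1-blocks as fit, then as many 2-blocks as fit, and so on. For each
$r$, make the $r$-blocks used in this covering the children of one node with
label $r$. Each $(r-1)$-block is itself a node with label $r$, whose children
are its $r$-blocks. Each loop, the initial segment and the final incomplete
loop are nodes with label $n$ whose children are letters. Join everything,
with the padding symbols, under a root with label $n$, omitting empty nodes.
This parse has height at most $n+2$. On (E0) and (E1) it is admissible for
every $\theta$ of the given type.

\smallskip\noindent{\em Close and far models.}
Let $\theta^\circ$ be the rounding of $\theta^*$ given by~(\ref{round}),
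which exists once $T\ge4\max(n^*,k)$. Put
$f_\theta(u)=\log(P_\theta(u)/P_{\theta^\circ}(u))$. In a rounded model, the
probabilities of a word from any two starting states differ by a factor of at
most $G$. Therefore
\begin{equation}\label{additive}
|f_\theta(uv)-f_\theta(u)-f_\theta(v)|\le2\log G\le\Lambda.
\end{equation}
Since $Q$ is stationary and $Q(u)\le2P_{\theta^\circ}(u)$, the factor at any
fixed positions of $X_1^T$ has $f_\theta>\Lambda$ with probability at most
$2e^{-\Lambda}$. So the following event fails with probability at most
$T^{O(1)}e^{-\Lambda}$.
\begin{itemize}
\item[(E2)] $f_\theta(u)\le\Lambda$ for all $\theta\in\Theta$ and all factors
$u$ of $X_1^T$.
\end{itemize}

Call a word {\em fine} for $\theta$ if all its factors have
$f_\theta\ge-4\Lambda$. Let $N_0=\lfloor T/(4\Lambda^2)\rfloor$. Call $\theta$
{\em close} if the concatenation of $N_0$ loops is fine with probability at
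least $e^{-\Lambda}$, and {\em far} otherwise. If $\theta$ is close, then by
independence the concatenation of $\lfloor N_0/(2\Lambda)\rfloor$ loops is fine
with probability at least $e^{-1/2}>\frac12$. By Lemma~\ref{renewal} with
$h=16\Lambda^3$, the following event fails with probability at most
$T^{O(1)}e^{-\Lambda}$.
\begin{itemize}
\item[(E3)] For each far $\theta$, the concatenation of the first $N_0$ loops
is not fine. For each close $\theta$, the first $T$ loops contain fewer than
$64\Lambda^3$ disjoint intervals that are not fine.
\end{itemize}

Let $\mathcal X$ be the set of all words $X_1^t$, with $T/2<t\le T$, that
arise from paths satisfying (E0)--(E3). This set is not random. Let
$x\in\mathcal X$.

If $f_\theta(x)\ge0$, then $x$ is fine by (E2) and~(\ref{additive}). By (E0),
$x$ contains the first $N_0$ loops, so $\theta$ is close by (E3). Hence
$P_\theta(x)<P_{\theta^\circ}(x)$ for every far $\theta$.

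If $\theta$ is close, then by (E0) and (E3), $x$ is a concatenation of
$O(\Lambda^3)$ words, each of which is fine or has length at most $\Lambda^2$.
Each of these words has $f_\theta\ge-\Lambda^3$. By~(\ref{additive}) and (E2),
\[
-O(\Lambda^6)\le f_\theta(x)\le\Lambda.
\]

\smallskip\noindent{\em The union bound.}
We may therefore apply Lemma~\ref{cells} to the close models of each type.
Choose one model from each cell, and add $\theta^\circ$. This gives a
non-random set $\mathcal N$ of polylogarithmic size. By~(\ref{round}),
\[
\sup_\theta P_\theta(x)\le2e\max_{\theta\in\mathcal N}P_\theta(x)
\quad\mbox{for all }x\in\mathcal X.
\]
By Ville's inequality, except with probability $1/(n\log T)^2$, no model in
$\mathcal N$ ever has likelihood ratio above $|\mathcal N|(n\log T)^2$. So on
(E0), except with probability $2/(n\log T)^2$, we have
$L_n(t)\le C(n)\log\log t$ for all $T/2<t\le T$. These probabilities are
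summable over all $n$ and all powers of two $T$. Almost surely only finitely
many pairs $(n,T)$ fail.

It remains to treat the pairs with $T<T_0(n)$. Ville's inequality, applied to
a mixture of the $\bar P_n$ with weights proportional to $n^{-2}$, shows that
almost surely $\bar P_n(X_1^t)\le Yn^2Q(X_1^t)$ for all $n$ and $t$, with
$Y$ finite. By~(\ref{coding}), $L_n(t)\le C'(n)+\log Y$ whenever $t<T_0(n)$,
where $C'(n)>0$ depends only on $n$ and $k$. This is at most
$(C'(n)+1)\log\log t$ as soon as $\log\log t\ge\max(1,\log Y)$.\qed
\end{proof}

\subsection{Lower Bounds}\label{lower}

The order $\log\log T$ cannot be reduced. The argument is the classical one
from~\cite{HQ,Finesso}.

\begin{example}\label{coin}
Let the $X_t$ be independent uniform signs, so that $n^*=1$. Put
$S_T=\sum_{t\le T}X_t$ and $S'_T=\sum_{1<t\le T}X_{t-1}X_t$. Almost surely
$L_1(T)=(1+o(1))S_T^2/(2T)$. Fitting a symmetric two-state chain that emits
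its own state gives $L_2(T)\ge(S'_T)^2/(2T)$.

For $\alpha^2+\beta^2=1$, the martingale $\alpha S_T+\beta S'_T$ has bounded
increments, and its conditional variances sum to $(1+o(1))T$. By the
martingale law of the iterated logarithm~\cite{Stout}, its upper limit after
division by $\sqrt{2T\log\log T}$ is almost surely 1. Apply this to a
countable dense set of directions that includes $(0,1)$. Along some
subsequence the normalized $S'_T$ tends to 1, and the other directions force
the normalized $S_T$ to tend to 0 along it. Hence, almost surely,
\[
\limsup_{T\to\infty}\frac{L_2(T)-L_1(T)}{\log\log T}\ge1.
\]
So no penalty with $\mathrm{pen}(2,T)-\mathrm{pen}(1,T)\le c\log\log T$,
where $c<1$, is strongly consistent.
\end{example}

\subsection{Estimating the order consistently}\label{order}

We first relate the frequencies in an output sequence to the parameters. The
next lemma requires no mixing assumption.

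\begin{lemma}\label{freq}
Run any $n$-state HMM $(\pi,A,B)$, and let $p$ be the empirical distribution
of $Z_1,\ldots,Z_T$. Let $g:\Sigma^r\to[0,1]$ and $2r/T\le\epsilon\le1$.
Except with probability $2(n+r)\exp(-\epsilon^2T/(16r))$, we have
$\|A^\top p-p\|_\infty\le\epsilon$ and
\[
\Bigl|\frac1T\sum_{t=1}^{T-r+1}g(X_t^{t+r-1})
-\sum_{u\in\Sigma^r}P_{(p,A,B)}(u)g(u)\Bigr|\le\epsilon.
\]
\end{lemma}

\begin{proof}
Extend the process beyond time $T$. For each state $z$, the variables
$\one[Z_{t+1}=z]-A(Z_t,z)$ are martingale differences. So are the variables
$g(X_t^{t+r-1})-\mathbb E[g(X_t^{t+r-1})\mid Z_t]$, along each residue class
of $t$ modulo $r$. Apply Azuma's inequality to the sums over $t\le T$, with
deviation $\epsilon T/2$ in the first case and $\epsilon T/(2r)$ in the
second. The boundary terms contribute at most $r/T\le\epsilon/2$.\qed
\end{proof}

It is known that models with too few states lose a linear amount of
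log-likelihood (see~\cite{GB}). We include a proof for our parameter space.

\begin{lemma}\label{under}
If $n<n^*$, there is a $c>0$ such that almost surely $L_n(T)\le-cT$ for all
large $T$.
\end{lemma}

\begin{proof}
Every $n$-state model differs from $Q$ on some word. By compactness, there are
an $\epsilon>0$ and a finite set of words such that every $n$-state model
differs from $Q$ by more than $2\epsilon$ on one of them. Let
$E\subseteq\Sigma^T$ consist of the sequences in which the frequency of each
of these words is within $\epsilon$ of its $Q$-probability. By ergodicity,
$X_1^T\in E$ for all large $T$, almost surely.

By Lemma~\ref{freq}, there is a $c>0$ such that $P_\theta(E)\le e^{-2cT}$ for
all $n$-state $\theta$ and all large $T$. By~(\ref{round}),
\[
Q\bigl(X_1^T\in E,\ L_n(T)>-cT\bigr)
\le e^{cT}\sum_{x\in E}\sup_\theta P_\theta(x)\le2|\Theta|e^{-cT}.
\]
This is summable in $T$.\qed
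\end{proof}

\begin{corollary}\label{minimal}
Let $\mathrm{pen}(n,T)=\omega(n)s(T)$, where $\log\log T\le s(T)=o(T)$ and
$\omega(n)-\omega(n-1)>C(n)$ for all $n\ge2$. Then the order estimator is
strongly consistent, with no upper bound on the order.
\end{corollary}

\begin{proof}
We have $L_{n^*}(T)\ge0$. For large $T$, the score of $n^*$ exceeds that of
every $n<n^*$ by Lemma~\ref{under}, and that of every $n>n^*$ by
Theorem~\ref{lil}.\qed
\end{proof}

The same argument proves that BIC is consistent when $n$ is restricted to a
fixed finite range containing $n^*$. To remove this restriction, we show that
a large model drawn from $\nu$ is very unlikely to reproduce the correlations
of $Q$.

Fix a letter $a$, and let $c_j=Q(X_1=X_{1+j}=a)$ and $\epsilon=T^{-1/3}$.
Let $E_T$ be the set of $x\in\Sigma^T$ such that
\[
\Bigl|\frac1T\sum_{t\le T-j}\one[x_t=x_{t+j}=a]-c_j\Bigr|\le\epsilon
\quad\mbox{for }1\le j\le\log T.
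\]
Almost surely $X_1^T\in E_T$ for all large $T$. Indeed, by irreducibility of
$\theta^*=(\pi^*,A^*,B^*)$, every probability vector $p$ satisfies
$\|p-\pi^*\|_1\le C\|A^{*\top}p-p\|_\infty$ for some constant $C$. So we can
apply Lemma~\ref{freq} with accuracy $\epsilon/(C+1)$.

In the next lemma and in Theorem~\ref{bic}, implied constants do not depend
on~$n$.

\begin{lemma}\label{smallball}
For all large $T$, and all $n$ with $25\le n\le(\log T)^{0.6}$, we have
$\bar P_n(E_T)\le T^{-\sqrt n/300}$.
\end{lemma}

\begin{proof}
Write $b=B(\cdot,a)$. Let $S$ be the set of pairs $(A,b)$, with $A$ stochastic
and $b\in[0,1]^n$, for which some probability vector $p$ satisfies
\begin{equation}\label{moments}
\|A^\top p-p\|_\infty\le\epsilon,\qquad
|(p\circ b)^\top A^jb-c_j|\le2\epsilon\quad(1\le j\le n).
\end{equation}
By Lemma~\ref{freq}, $\bar P_n(E_T)\le\nu(S)+\exp(-T^{1/4})$.

We compare $\nu$ with a Gaussian measure $\gamma$. Under $\gamma$, the entries
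of $A$ and $b$ are independent standard Gaussians, conditioned on
$A\one=\one$. The density of $\gamma$ is at least $e^{-O(n^2)}$ on the support
of $\nu$. The Dirichlet densities have singularities of the form $x^{-1/2}$,
whose $\frac32$-th powers are integrable, and their normalizing constants are
$e^{O(n\log n)}$. So H\"older's inequality gives
\begin{equation}\label{holder}
\nu(S)\le e^{O(n^2\log n)}\gamma(S)^{1/3}.
\end{equation}

Put $r=\lfloor\sqrt n\rfloor$ and $\delta=\epsilon^{1/(10r)}$. Call $A$
exceptional if some row has at least $n/2$ entries in $[0,\delta]$. Call $b$
exceptional if at least $n/2$ of its entries are within $\delta$ of a common
number. These events have $\gamma$-probability at most
$2^{O(n)}\delta^{n/3}$.

Suppose that $(A,b)\in S$ and $A$ is not exceptional. Some entry of $p$ is at
least $1/n$. By considering the corresponding row of $A$, we see that at least
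$n/2$ entries of $p$ are at least $\delta/n-\epsilon$. Round $p$ to a
probability vector whose entries are multiples of $1/\lceil1/\epsilon\rceil$.
The rounded vector has at least $n/2$ entries that are at least $\delta/(2n)$,
and it satisfies~(\ref{moments}) with both tolerances replaced by
$(n+2)\epsilon$. There are at most $(3/\epsilon)^{n-1}$ rounded vectors.

Fix a rounded $p$ with at least $n/2$ entries that are at least $\delta/(2n)$,
and fix a non-exceptional $b$. We bound the probability over $A$ of the
relaxed conditions. The vector $A^\top p$ is a spherical Gaussian on a
hyperplane, with variance $\|p\|_2^2\ge1/n$. So the first condition has
probability at most $(O(n^2\epsilon))^{n-1}$. Condition on $A^\top p$.

Now we reveal $A$ gradually, using Gaussian conditioning as
in~\cite{Bolthausen}. Put $u_j=(A^\top)^j(p\circ b)$ and $v_j=A^jb$, and let
\[
\mathcal U_j=\mathrm{span}(p,u_0,\ldots,u_{j-1}),\qquad
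\mathcal V_j=\mathrm{span}(\one,v_0,\ldots,v_{j-1}).
\]
Let $\alpha_j$ be the distance from $u_j$ to $\mathcal U_j$, and $\beta_j$ the
distance from $v_j$ to $\mathcal V_j$. By the choice of $p$ and $b$, we have
$\alpha_0\ge\delta^2/(2n)$ and $\beta_0\ge\delta$.

At stage $j$ we know the action of $A^\top$ on $\mathcal U_j$ and of $A$ on
$\mathcal V_j$, and hence we know $u_j$ and $v_j$. The part of $A$ mapping
$\mathcal V_j^\perp$ to $\mathcal U_j^\perp$ is still standard Gaussian. This
has two consequences for $j<r$.

First, the projection of $v_{j+1}=Av_j$ onto
$(\mathcal U_j+\mathcal V_{j+1})^\perp$ is a spherical Gaussian with variance
$\beta_j^2$, in dimension at least $n-2j-3\ge n/2$. So
$\beta_{j+1}<\delta\beta_j$ has conditional probability at most
$\delta^{n/2}$. The same holds for $\alpha_{j+1}<\delta\alpha_j$.

Second, $(p\circ b)^\top A^{2j+1}b=u_j^\top Av_j$ is conditionally Gaussian
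with standard deviation $\alpha_j\beta_j$, and it is known at stage $j+1$. If
none of the preceding events has occurred, then
$\alpha_j\beta_j\ge\delta^{2r+1}/(2n)\ge\epsilon^{0.3}/(2n)$. The condition at
lag $2j+1$ then has conditional probability at most $\epsilon^{1/2}$.

So the correlation conditions all hold with probability at most
$\epsilon^{r/2}+2r\delta^{n/2}$. Summing over $p$ and adding the exceptional
events, we get
\[
\gamma(S)\le n^{O(n)}\bigl(\epsilon^{r/2}+\delta^{n/3}\bigr)
\le n^{O(n)}T^{-\sqrt n/90}.
\]
In the stated range, $n^2\log n=o(\sqrt n\log T)$. The lemma now follows
from~(\ref{holder}).\qed
\end{proof}

\begin{theorem}\label{bic}
The BIC estimator is strongly consistent.
\end{theorem}

\begin{proof}
Write $d^*=d(n^*)$. Since $\log\Gamma(n/2)=\frac n2\log n-O(n)$, there is a
constant $n_0$ such that, for large $T$ and $n_0\le n\le\sqrt T$, the factor
multiplying $\bar P_n(x)$ in~(\ref{coding}) is at most $T^{d(n)/2}e^{-n^2}$.
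Increase $n_0$ so that $n_0>n^*$ and $\sqrt{n_0}/300\ge d^*/2+3$.

By Lemma~\ref{under} and Theorem~\ref{lil}, almost surely each of the finitely
many $n<n_0$ other than $n^*$ is selected only finitely often.

For large $T$, no $n>\sqrt T$ is selected. Its score is at most
$-\frac12T\log T$, whereas the score of $n=1$ is at least
$-T\log k-\frac12d(1)\log T$.

If $n_0\le n\le\sqrt T$ and $n$ is selected, then
$L_n(T)\ge\frac12(d(n)-d^*)\log T$. Therefore
\begin{align*}
Q(X_1^T\in E_T,\ n\mbox{ is selected})
&\le T^{-(d(n)-d^*)/2}\sum_{x\in E_T}\sup_\theta P_\theta(x)\\
&\le T^{d^*/2}e^{-n^2}\bar P_n(E_T).
\end{align*}
For $n\le(\log T)^{0.6}$, this is at most $T^{-3}$ by Lemma~\ref{smallball}.
For larger $n$ it is at most $T^{-3}$ because $n^2>(\log T)^{1.2}$. The sum
over $n\le\sqrt T$ and over $T$ is finite. Since $X_1^T\in E_T$ for all large
$T$ almost surely, the Borel--Cantelli lemma completes the proof.\qed
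\end{proof}

\subsection{Approximation: from matrix products to polynomials}\label{approx}

We now prove Lemma~\ref{cells}, using the conventions of Section~\ref{upper}.
Put $\eta=\Lambda^{-4}$. A quantity is {\em negligible} if it is at most
$T^{O(1)}2^{-\Lambda}$ in absolute value.

Let $w(\theta)$ be the vector of logarithms of the $O(1)$ probabilities in
$\theta$. A finite family of real functions on $W\subseteq\Theta$ is
{\em tame} if each member is within a negligible amount of a polynomial in
$w(\theta)$ of polylogarithmic degree. The bounds are required to be uniform
over the family, which may be arbitrarily large. Adding constants preserves
tameness, and so does taking linear combinations whose coefficients have
absolute sum at most $T^{O(1)}$.

\begin{lemma}\label{tame}
Consider a tame family on $W$.
\begin{itemize}
\item[(a)] Suppose that each member varies by a polylogarithmic amount over
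$W$. Then $W$ can be partitioned into polylogarithmically many cells, on each
of which every member varies by at most $\eta$.
\item[(b)] Let $\phi_1,\ldots,\phi_m$ be members with $|\phi_i|\le\eta$ on $W$.
Let $F$ be holomorphic and bounded by 1 on
$\{\zeta\in\mathbb C^m:\|\zeta\|_\infty\le4\eta\}$, and real at real points.
Then $F(\phi_1,\ldots,\phi_m)$ is tame, with bounds independent of $m$ and $F$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Subtract constants so that the approximating polynomials are
polylogarithmically bounded on $W$. They span a space of polylogarithmic
dimension $s$. Among them choose a basis whose determinant has the largest
absolute value, that is, a barycentric spanner~\cite{AK}. By Cramer's rule,
every approximating polynomial is a combination of the basis with coefficients
in $[-1,1]$. Compare each basis polynomial with each multiple of $\eta/(2s)$
in its range, and partition $W$ by the outcomes. Warren's theorem bounds the
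number of cells. On a cell, every approximating polynomial varies by at most
$\eta/2$.

(b) By Cauchy's estimates on complex lines, $F$ is $(1/\eta)$-Lipschitz on the
ball of radius $2\eta$. On that ball it is also within $2^{-\Lambda}$ of its
Taylor polynomial of degree $\Lambda$. Substitute the approximating polynomials
of the $\phi_i$ into this Taylor polynomial.\qed
\end{proof}

\paragraph{Dividing a node into pieces.}
Consider a node with label $r$ in a parse admissible for $\theta$. Let its
children have matrices $M_1,\ldots,M_{N+1}$, where $1\le N\le T+1$. Fix a
column index $z_1$. Let $b_N$ be column $z_1$ of $M_{N+1}$, and put
$b_{t-1}=M_tb_t$ and
\[
K_t=M_t^{(b_t)}=\diag(b_{t-1})^{-1}M_t\diag(b_t)\qquad(1\le t\le N).
\]
The entries of each $b_t$ are within a factor $G^2$ of each other. So $K_t$ is
stochastic with entries at least $1/(nG^4)$. By admissibility,
$\vol_{r+1}(K_t)\le2^{-\Lambda}$.

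Let $\sigma>0$ be a sufficiently small constant depending only on $n$. The
constants implied by $O(\sigma)$ below do not depend on $\sigma$. Call an
interval $[p,q]$ {\em stable} if $\vol_r(K_p\cdots K_q)\ge1-\sigma^2$. We claim
that $[1,N]$ can be partitioned into at most $\Lambda^3$ {\em pieces}, each of
which is a stable interval or a single index.

To prove this, let $M=M_s\cdots M_t$. For any positive vector $b$, every ratio
$b(z)/(Mb)(z')$ is at most $1/\min M$. For $b=b_t$, every such ratio is at
least $1/(nG^4\min M)$. Comparing minors, we get
\[
\sep_r(M_s\cdots M_t)\le(nG^4)^r\vol_r(K_s\cdots K_t).
\]
Scan from the left, ending an interval as soon as it is not stable. Each
interval so obtained is a stable or empty interval followed by one index. By
the last display, a union of $O(\log T)$ consecutive such intervals is
$r$-collapsed. By admissibility there are $O(\Lambda^2\log T)$ intervals, which
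proves the claim.

\paragraph{The structure of a stable piece.}
On a stable interval, the inhomogeneous chain with transition matrices $K_t$
splits into $r$ parts that rarely communicate. This is a finite relative of
the decomposition-separation theorem~\cite{Sonin}.

Let $[p,q]$ be stable, and choose $r$ starting states that attain
$\vol_r(K_p\cdots K_q)$. For $p-1\le t\le q$, let row $i$ of the $r\times n$
matrix $U_t$ be the distribution at time $t$ of the chain started at the
$i$-th of these states at time $p-1$. Independent chains from two of these
states end in the same state with probability at most $\sigma^2$. Hence
$\min(U_q(i,z),U_q(j,z))\le\sigma$ for $i\ne j$.

Let $V_q$ be the $n\times r$ matrix whose row $z$ is the indicator vector of an
index $i$ maximizing $U_q(i,z)$, and put $V_{t-1}=K_tV_t$. Then $U_t$ and $V_t$
are row-stochastic, and
\begin{equation}\label{uv}
U_t=U_{t-1}K_t,\qquad U_tV_t=U_qV_q=I+O(\sigma).
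\end{equation}

A {\em $c$-track} is a sequence of $r$-tuples of states $\rho_t$, indexed by
consecutive times in $[p-1,q]$, such that $U_t(i,\rho_t(i))\ge c$ for all $i$
and $t$. There is always a $(1/n)$-track on the whole of $[p-1,q]$. For any
sequence of tuples, and at the times where they make sense, define
\begin{gather*}
H_t=K_t[\rho_{t-1},\rho_t],\qquad
J_t=(K_tK_{t+1})[\rho_{t-1},\rho_{t+1}],\\
g_t(i)=J_t(i,i)/H_t(i,i),\qquad
\widetilde K_t=K_t[:,\rho_t]\,H_t^{-1}\,K_t[\rho_{t-1},:].
\end{gather*}
Let $\lambda_t$ be the sum of the off-diagonal entries of $H_t$ and, where it
is defined, of $J_t$. We call $\widetilde K_t$ the {\em skeleton} of
$K_t$~\cite{GTZ}. By the Schur complement formula, each entry of
$K_t-\widetilde K_t$ is either zero or, up to sign, a minor of $K_t$ of order
$r+1$ divided by $\det H_t$. Thus, entrywise,
\begin{equation}\label{skeleton}
|K_t-\widetilde K_t|\le2^{-\Lambda}/|\det H_t|.
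\end{equation}

Put $\kappa_1=\frac12(64n^2)^{-n}$ and $\kappa_0=\kappa_1/(2\,n!)$.

\begin{lemma}\label{track}
For a $c$-track with $c\ge\kappa_0$, the following hold.
\begin{itemize}
\item[(a)] The diagonal entries of $H_t$ and $J_t$ are at least $c/2$.
\item[(b)] $\sum_t\lambda_t=O(\sigma)$.
\item[(c)] For each $i$, every product of consecutive $g_t(i)$ lies in
$[c/2,2/c]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $R_t=U_t[:,\rho_t]$, whose diagonal entries lie in $[c,1]$.
By~(\ref{uv}), $U_t(i,z)V_t(z,j)=O(\sigma)$ for all $z$ and all $i\ne j$. It
follows first that $V_t[\rho_t,:]=I+O(\sigma)$, and then that the off-diagonal
entries of $R_t$ are $O(\sigma)$.

(a) Append the unit row $e_z^\top$ to $U_{t-1}$, and the unit column $e_{z'}$
to $V_t$. Multiplying $K_t$ on the left and right by the resulting matrices
gives
\[
\begin{pmatrix}
U_tV_t&U_t[:,z']\\
V_{t-1}[z,:]&K_t(z,z')
\end{pmatrix}.
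\]
Its determinant is $O(2^{-\Lambda})$ by the Cauchy--Binet formula. Taking the
Schur complement and using~(\ref{uv}), we get $K_t=V_{t-1}U_t+O(\sigma)$, and
therefore $K_tK_{t+1}=V_{t-1}U_{t+1}+O(\sigma)$. Hence $H_t=R_t+O(\sigma)$ and
$J_t=R_{t+1}+O(\sigma)$.

(b) Let $(z_t)$ be the chain started at the $i$-th starting state. Then
$V_t(z_t,i)$ is a martingale. Its final value is an indicator with mean
$1-O(\sigma)$. So the expected sum of its squared increments is $O(\sigma)$,
and the same is true of its two-step increments. For $j\ne i$, the chain goes
from $\rho_{t-1}(i)$ to $\rho_t(j)$ with probability at least $cH_t(i,j)$, and
the martingale then changes by at least $\frac12$. Thus
$\sum_tH_t(i,j)=O(\sigma)$. The two-step increments give the same bound for
$J_t$.

(c) By (a) and (b), $\det H_t$ is bounded away from zero, and
$H_t^{-1}J_t=\diag(g_t)+O(\lambda_t)$. Replace $K_t$ by its skeleton in the
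identity $R_{t+1}=U_{t-1}K_tK_{t+1}[:,\rho_{t+1}]$. By~(\ref{skeleton}),
\[
R_{t+1}=R_tH_t^{-1}J_t+O(2^{-\Lambda}).
\]
The diagonal entries give
\[
g_t(i)=\frac{R_{t+1}(i,i)}{R_t(i,i)}\bigl(1+O(\lambda_t+2^{-\Lambda})\bigr).
\]
The ratios telescope. By (b), the product of the error factors lies in
$[\frac12,2]$.\qed
\end{proof}

\paragraph{Comparing two models.}
Suppose that the parse is admissible for both $\theta$ and $\theta'$. Use the
same node and the same column $z_1$ for both, and mark quantities belonging to
$\theta'$ with a prime. Define scalars $s_t$ and matrices $\xi_t$ by
\begin{equation}\label{xi}
M_t(z,z')=M'_t(z,z')\exp\bigl(s_t+\xi_t(z,z')\bigr),\qquad\xi_t(1,1)=0.
\end{equation}
Put $\hat K_t=K'_t\circ e^{\xi_t}$, where the exponential is entrywise. With
entrywise division of vectors,
\begin{equation}\label{scaling}
\hat K_t=e^{-s_t}\diag(b_{t-1}/b'_{t-1})\,K_t\,\diag(b'_t/b_t).
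\end{equation}

Fix a stable piece $[p,q]$ for $\theta'$, and a $(1/n)$-track $\rho$ for
$\theta'$ on $[p-1,q]$. Form $\hat H_t$, $\hat J_t$ and $\hat g_t$ from
$\hat K$ and $\rho$. For $p\le t<q$, define
\[
D_t(i;\theta)=
\frac{(M_tM_{t+1})(\rho_{t-1}(i),\rho_{t+1}(i))}
     {M_t(\rho_{t-1}(i),\rho_t(i))},\qquad
Y_t(i;\theta)=\sum_{u=p}^t\log\frac{D_u(i;\theta)}{D_u(1;\theta)}.
\]
The sum $Y_t$ measures the growth of part $i$ relative to part 1. It may have
of order $T$ terms, but the next lemma shows that it is polylogarithmic.

\begin{lemma}\label{transfer}
Suppose that all entries of the $\xi_t$ are at most $\log2$ in absolute value.
\begin{itemize}
\item[(a)] For $p\le t\le q$, the skeleton of $\hat K_t$ along $\rho$
approximates each entry of $\hat K_t$ with negligible relative error.
\item[(b)] $|Y_t(i;\theta)|=O(\Lambda^3\log T)$ for all $t$ and $i$.
\end{itemize}
\end{lemma}

\begin{proof}
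Apply Lemma~\ref{track} to $\theta'$. The diagonal entries of $\hat H_t$ lie in
$[1/(4n),2]$, those of $\hat J_t$ lie in $[1/(8n),4]$, and the off-diagonal
entries of both are $O(\sigma)$. So these matrices have the following three
properties. The properties are invariant under the scaling~(\ref{scaling}), so
they also hold for the matrices $H_t$ and $J_t$ formed from $K$ and $\rho$.
\begin{itemize}
\item[(i)] $\det H_t\ge\frac12\prod_iH_t(i,i)$.
\item[(ii)] The identity is the unique permutation $\psi$ that maximizes
$\prod_iH_t(i,\psi(i))$.
\item[(iii)] $\det J_t>0$ and $\det H_t\det H_{t+1}/\det J_t\ge\kappa_1$.
\end{itemize}

The entries of $K_t$ are at least $1/(nG^4)$. By (i) and~(\ref{skeleton}), the
skeleton of $K_t$ has negligible relative error. Scaling rows and columns does
not change this error, which proves (a).

For (b), we show that $\rho$ is also a track for $\theta$, except near the ends
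of the pieces for $\theta$. Let $[p_1,q_1]$ be the intersection of $[p,q]$ with
a stable piece for $\theta$, and let $U_t,V_t$ belong to that piece. For
$p_1\le t<q_1$, equation~(\ref{uv}) gives
$U_{t-1}K_tK_{t+1}V_{t+1}=I+O(\sigma)$. Replacing $K_t$ and $K_{t+1}$ by their
skeletons, we obtain
\[
U_t[:,\rho_t]\;H_t^{-1}J_tH_{t+1}^{-1}\;V_t[\rho_t,:]=I+O(\sigma).
\]
The last factor is stochastic, so its determinant has absolute value at most 1.
By (iii), $|\det U_t[:,\rho_t]|\ge\kappa_1/2$. Some permutation therefore
selects entries of $U_t[:,\rho_t]$ that are all at least $\kappa_0$.

So reordering each $\rho_t$ gives a $\kappa_0$-track for $\theta$ on
$[p_1,q_1-1]$. By Lemma~\ref{track}(a) and (b), the reordered matrices $H_t$
also satisfy (ii). It follows that the reordering is the same at all these
times, and Lemma~\ref{track}(c) applies to the original $g_t(i)$. Now
\[
g_t(i)=D_t(i;\theta)\,\frac{b_{t+1}(\rho_{t+1}(i))}{b_t(\rho_t(i))},
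\]
and the entries of each $b_t$ are within a factor $G^2$ of each other. Hence
the sum of $\log(D_u(i;\theta)/D_u(1;\theta))$ over any subinterval of
$[p_1+1,q_1-2]$ is $O(\log T)$.

There are at most $\Lambda^3$ such ranges, and $O(\Lambda^3)$ terms lie outside
them. Each of those terms is $O(\log T)$, because the matrices are
balanced.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{cells}]
We prove the following by induction on $h\le n+2$. The set $W$ has a partition
into polylogarithmically many cells such that, on each cell, the logarithms of
the entries of the matrices of all nodes of height at most $h$, in all the
parses, form a tame family. For $h=0$ these logarithms are linear in
$w(\theta)$.

For the inductive step, fix a cell. We treat all nodes of the next height, and
all columns $z_1$, simultaneously. Nodes with one child need no argument.

\smallskip\noindent{\em First refinement.}
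The functions $\log(M_t(z,z')/M_t(1,1))$ are tame and are $O(\log T)$. By
Lemma~\ref{tame}(a), we may refine the partition so that all entries of $\xi_t$
in~(\ref{xi}) are at most $\eta$ in absolute value, for any $\theta$ and
$\theta'$ in the same cell.

Fix one of the new cells. For a fixed $\theta'$ in it, the logarithm of
$(M_tM_{t+1})(z,z')$ equals a constant, plus $s_t+s_{t+1}$, plus
\[
\log\sum_{z''}\mu(z'')\exp\bigl(\xi_t(z,z'')+\xi_{t+1}(z'',z')\bigr),
\]
where $\mu$ is a probability vector that does not depend on $\theta$. This is
tame by Lemma~\ref{tame}(b). Therefore the functions $\log D_t(i;\cdot)$ and
$Y_t(i;\cdot)$ are tame.

\smallskip\noindent{\em Second refinement.}
For every $\theta'$ in the cell, fix its pieces, and fix one $(1/n)$-track on
each stable piece. Consider all the resulting functions $Y_t(i;\cdot)$. By
Lemma~\ref{transfer}(b) they are polylogarithmically bounded on the cell. By
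Lemma~\ref{tame}(a), we may refine again so that they all vary by at most
$\eta$.

Fix one of these cells, and a reference model $\theta'$ in it. On each stable
piece $[p,q]$ for $\theta'$, put
\[
y_t(i)=Y_t(i;\theta)-Y_t(i;\theta')\quad(p\le t<q),\qquad y_{p-1}=0.
\]
As functions of $\theta$, all entries of $\xi$ and $y$ are now tame and bounded
by $\eta$.

\smallskip\noindent{\em The product over one piece.}
Let $[p,q]$ be a stable piece for $\theta'$ with $q>p$. By
Lemma~\ref{transfer}(a), the product $\hat K_p\cdots\hat K_q$ equals the
product of the skeletons, up to negligible relative error in each entry. The
product of the skeletons is
\begin{equation}\label{skelprod}
\hat K_p[:,\rho_p]\,\Bigl(\prod_{t=p}^{q-1}\hat H_t^{-1}\hat J_t\Bigr)\,
\hat H_q^{-1}\hat K_q[\rho_{q-1},:].
\end{equation}
Define $F_t$ by $\hat H_t^{-1}\hat J_t=F_t\diag(\hat g_t)$. From the
definitions,
\[
\hat g_t(i)=g'_t(i)\exp\bigl(a_t+y_t(i)-y_{t-1}(i)\bigr),\qquad
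a_t=\log\frac{D_t(1;\theta)}{D_t(1;\theta')}-s_{t+1},
\]
and $a_t$ is tame. With $\Delta_t=\diag(e^{y_t})$, the product~(\ref{skelprod})
equals $\exp(\sum_ta_t)\,\Phi$, where
\[
\Phi=\hat K_p[:,\rho_p]\,
\Bigl(\prod_{t=p}^{q-1}\Delta_{t-1}F_t\Delta_{t-1}^{-1}\diag(g'_t)\Bigr)\,
\Delta_{q-1}\hat H_q^{-1}\hat K_q[\rho_{q-1},:].
\]

This formula depends on $\theta$ only through $\zeta=(\xi,y)$. Regard the
entries of $\zeta$ as independent complex variables, with
$\|\zeta\|_\infty\le\frac1{10}$. Then each entry of $\hat H_t$ and $\hat J_t$
differs from its value at $\zeta=0$ by at most a quarter of that value. By
Lemma~\ref{track}(a) and (b) for $\theta'$, the matrix $\hat H_t$ has a bounded
inverse, and
\[
\Delta_{t-1}F_t\Delta_{t-1}^{-1}=I+O(\lambda'_t).
\]
Move all the factors $\diag(g'_t)$ to the right end of the product. This
conjugates each remaining factor by a partial product of them. By
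Lemma~\ref{track}(c), the conjugated factor is still $I+O(\lambda'_t)$. Since
$\sum_t\lambda'_t=O(\sigma)$, the function $\Phi$ is holomorphic and $O(1)$ on
the whole ball, however long the piece is.

Moreover $\Phi(0)$ is within a negligible amount of the stochastic matrix
$K'_p\cdots K'_q$. The Schwarz lemma on complex lines gives
\begin{equation}\label{near}
\Phi(\zeta)=K'_p\cdots K'_q+O(\eta)\qquad\mbox{for }\|\zeta\|_\infty\le4\eta.
\end{equation}
For a piece consisting of a single index $t$, take $\Phi=\hat K_t$, which also
satisfies~(\ref{near}).

\smallskip\noindent{\em The product over the node.}
Let $M=M_1\cdots M_{N+1}$, and let $z_0$ be a row index. By~(\ref{xi}) and the
definition of $K'_t$,
\[
\frac{M(z_0,z_1)}{M'(z_0,z_1)}
=\exp\Bigl(\sum_{t=1}^{N+1}s_t\Bigr)
\sum_z(\hat K_1\cdots\hat K_N)(z_0,z)\,e^{\xi_{N+1}(z,z_1)}.
\]
Let $\Psi(\zeta)$ be the last sum, with $\hat K_1\cdots\hat K_N$ replaced by the
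product of the matrices $\Phi$ of the pieces. There are at most $\Lambda^3$
pieces. So by~(\ref{near}), this product is within
$O(\Lambda^3\eta)=O(1/\Lambda)$ of a stochastic matrix. Hence
$|\Psi-1|\le\frac12$ for $\|\zeta\|_\infty\le4\eta$, and $\log\Psi(\xi,y)$ is
tame by Lemma~\ref{tame}(b). Up to a negligible error,
\[
\log M(z_0,z_1)=\log M'(z_0,z_1)+\sum_ts_t+\sum_ta_t+\log\Psi(\xi,y),
\]
where the $a_t$ are summed over all the stable pieces. The right-hand side is
tame, which completes the induction.

The induction has only $n+2$ steps. So the degrees and the number of cells
remain polylogarithmic, and the errors remain negligible. At the roots, we find
that the functions $\log P_\theta(x)$, for $x\in\mathcal X$, are tame on each
cell. By hypothesis they vary by at most $\Lambda^7$. A last application of
Lemma~\ref{tame}(a) proves the lemma.\qed
\end{proof}

\section{Conclusion}

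An HMM with too many states overfits a stationary ergodic hidden Markov source
by at most order $\log\log T$, and this order is attained. Penalties of that
order are sufficient for strong consistency, and smaller orders are not. BIC
is strongly consistent without any upper bound on the number of states.

We have not tried to optimize the constants $C(n)$. It would be of interest to
know whether they can be taken proportional to $d(n)$, which would justify a
penalty of the Hannan--Quinn form. Our proof also uses the finiteness of the
alphabet, through the rounding in~(\ref{round}), so HMMs with continuous
emissions are not covered. Finally, the results concern the global maximum of
the likelihood, and do not address the problem of computing it.

\end{document}
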